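\documentclass[10pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=2.2cm]{geometry}

\newtheorem{Theorem}{Theorem}\newtheorem{Lemma}{Lemma}\newtheorem{Proposition}{Proposition}
\theoremstyle{definition}\newtheorem{Definition}{Definition}\newtheorem{Case}{Case}
\newcommand{\TT}{\mathbb T}\newcommand{\CC}{\mathbb C}\newcommand{\DD}{\mathbb D}
\newcommand{\ii}{\mathbf i}\newcommand{\hn}{\widehat n}\newcommand{\ER}{\mathcal{ER}}

\begin{document}

\title{Outliers of preconditioned non-Hermitian multilevel block Toeplitz matrices: a boundary law for almost every smooth symbol}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Let $T_n(f),T_n(g)$ be the $k$-level block Toeplitz matrices generated by smooth periodic matrix-valued symbols, with $k\ge2$. We study the outliers of $T_n^{-1}(g)T_n(f)$, that is, the eigenvalues in the unbounded component $\Omega$ of the complement of the essential range of $g^{-1}f$. Suppose that $g$ has positive definite Hermitian part. Our main result holds for almost every smooth $f$, with respect to suitable Gaussian measures centered at an arbitrary smooth symbol. The sum over the outliers of a $C^2$ function with compact support in $\Omega$ equals the corresponding sum for the one-level sections of the symbols, up to an error of the size of the codimension-two faces of the index box times $(n_1\cdots n_k)^\epsilon$. The error is optimal up to this last factor. It follows that the outliers have an explicit asymptotic distribution, given by the zeros of Szeg\H{o}--Widom constants (for $k\ge3$, when the $n_j$ are polynomially comparable). The word `almost' cannot be removed. We construct a two-level band symbol with a nonzero Chern number, which forces the half-plane operators to have spectrum in a gap, and whose finite Toeplitz matrices have no outliers at all. We also bound the number of outliers in compact subsets of $\Omega$ by the size of the boundary for band preconditioners whose symbol has a positive semidefinite, not everywhere singular, Hermitian part, provided $g^{-1}f$ is smooth.
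\end{abstract}

\section{Introduction}\label{intro}

Write $\mathcal M_s$ for the complex $s\times s$ matrices, $\TT^k$ for the torus $(\mathbb R/2\pi\mathbb Z)^k$ with normalized measure, and $C^\infty(k,s)$ for the smooth functions $\TT^k\to\mathcal M_s$. For $n\in\mathbb N^k$ put $\hn:=n_1\cdots n_k$. A symbol $f(x)=\sum_{l\in\mathbb Z^k}\widehat f_l{\rm e}^{\ii\langle l,x\rangle}$ generates the multilevel block Toeplitz matrix of order $s\hn$
\begin{equation}\label{Tn}
T_n(f)=\sum_{l\in\mathbb Z^k}J_{n_1}^{(l_1)}\otimes\cdots\otimes J_{n_k}^{(l_k)}\otimes\widehat f_l ,
\end{equation}
where the $t\times t$ matrix $J_t^{(l)}$ has ones in the positions $(i,j)$ with $i-j=l$ and zeros elsewhere. Given a second symbol $g$, we set
$$A_n:=T_n^{-1}(g)T_n(f),\qquad h:=g^{-1}f.$$
The essential range $\ER(h)$ is the set of all eigenvalues of the matrices $h(x)$. Let $\Omega$ be the unbounded component of $\CC\setminus\ER(h)$. We call the eigenvalues of $A_n$ in $\Omega$ its \emph{outliers}. Our usual assumption is
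\begin{equation}\tag{S}\label{S}
f,g\in C^\infty(k,s),\qquad {\rm Re}\,g(x):=\tfrac12(g(x)+g(x)^*)\ \mbox{ is positive definite for all }x.
\end{equation}
It includes the unpreconditioned case $g=I$.

Donatelli, Garoni, Mazza, Serra-Capizzano and Sesana \cite{DGMSS}, extending \cite{Tilli,DNS}, proved that the eigenvalues of $A_n$ are distributed as $h$ if $\ER(h)$ has empty interior and connected complement. Their symbols are only bounded, and for smooth $g$ their sectoriality condition is \eqref{S} up to a rotation. Such a theorem says nothing about $o(\hn)$ eigenvalues, although these matter for a Krylov method. In two-level experiments, including one where $g$ is singular at a point, the same authors observed $O(\sqrt{\hn})$ outliers. They left the number and the location of the outliers open.

The question concerns the second term in the asymptotics of $\det T_n(f-zg)$. The multidimensional strong Szeg\H{o} theorems \cite{Linnik,Widom80} give such a term under invertibility hypotheses, which fail where outliers accumulate. At leading order and for one level, it is known that adding a small random matrix regularizes the spectrum \cite{BPZ,SV}, and Widom \cite{Widom90} suggested that non-analyticity of the symbol should have the same effect. Here we work at second order, with exactly Toeplitz matrices and a symbol independent of $n$. The relevant scales are
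$$\partial n:=\sum_j\frac{\hn}{n_j},\qquad \partial^2n:=\sum_{i<j}\frac{\hn}{n_in_j}.$$
For $k=2$ they equal $n_1+n_2$ and $1$. We obtain three groups of results.
\begin{itemize}
\item \emph{Localization.} Under \eqref{S}, a compact subset of $\Omega$ contains $O(\partial n)$ eigenvalues. It contains only $O(\partial^2n)$ if it lies in the unbounded component of the complement in $\Omega$ of an explicit edge spectrum (Theorem \ref{loc}). The first bound also holds for trigonometric polynomials $g$ with ${\rm Re}\,g\ge0$ and $\det{\rm Re}\,g\not\equiv0$, if $h$ is smooth (Theorem \ref{deg}).
\item \emph{Distribution.} This is the main result (Theorem \ref{main}). Under \eqref{S}, for almost every smooth $f$, the outliers of $A_n$ agree with those of a family of one-level problems, up to an error $O(\hn^\epsilon\partial^2n)$ for $C^2$ test functions. This identifies their limit distribution when $k=2$, and when $k\ge3$ and the $n_j$ are polynomially comparable. No topological condition is imposed on $\ER(h)$ or on the edge spectrum.
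\item \emph{Chern numbers.} For $k=2$, a spectral cluster of $h$ has a Chern number. In non-Hermitian physics, a cluster with nonzero Chern number that is separated from the rest by a line is expected to produce edge eigenvalues in the gap; see \cite{YSW} and \cite[Section 3.2]{OS}, and compare the singular value approach of \cite{Sirker}. Theorem \ref{main} confirms this for almost every smooth symbol. Theorem \ref{counter} shows that it is false for certain band symbols, on every rectangle.
\end{itemize}
Sections \ref{secloc}, \ref{secdist} and \ref{secappl} treat these items in turn.

We fix some notation. We write $n\to\infty$ for $\min_jn_j\to\infty$, and $|l|:=\max_j|l_j|$. Unless a one-level section is meant, $k\ge2$. Positive constants $C,c$ do not depend on $n$ and may change from line to line. $D(z,r)$ is an open disk and $\DD:=D(0,1)$. For a matrix $X$ we put $N(\varphi,X):=\sum_i\varphi(\lambda_i(X))$, counting algebraic multiplicities. For $y\in\TT^{k-1}$, the \emph{section} $a_{j,y}\in C^\infty(1,s)$ of a symbol $a$ is the function of $x_j$ obtained by freezing the other variables at $y$. Finally, $Y_j=Y_j(n):=\prod_{i\ne j}(2\pi\mathbb Z/n_i)\subset\TT^{k-1}$ is a grid of $\hn/n_j$ points, and
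$$A_t^{j,y}:=T_t^{-1}(g_{j,y})T_t(f_{j,y}).$$

\section{Localization results for the outliers of $T_n^{-1}(g)T_n(f)$}\label{secloc}

Let $\|X\|$ be the spectral norm and $\|X\|_p^p:=\sum_i\sigma_i(X)^p$. For $0<p\le1$, the function $\|\cdot\|_p^p$ is subadditive \cite[Theorem IV.2.14]{Bhatia}. From $\sigma_i(I+X)\le1+\sigma_i(X)$ and $\log(1+t)\le t^p/p$ we get
\begin{equation}\label{det}
\log\Big|\frac{\det X}{\det P}\Big|\le\frac1p\|P^{-1}\|^p\|X-P\|_p^p,\qquad
\|(I+X)^{-1}\|\le\frac{\exp\|X\|_1}{|\det(I+X)|}.
\end{equation}
We shall use two classical theorems. In the second, $T(b)=[\widehat b_{i-j}]_{i,j\ge1}$ is the semi-infinite Toeplitz operator and $\widetilde b(x):=b(-x)$.

\begin{Theorem}\label{compact}{\rm\cite[Theorems 3.2.12 and 3.2.13]{Hormander}}
Consider a family of subharmonic functions on a domain, uniformly bounded above on compact sets and uniformly bounded below at one point. It is relatively compact in $L^2_{\rm loc}$, and its limits are subharmonic. In particular, the masses of the Laplacians are uniformly bounded on compact sets.
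\end{Theorem}

\begin{Theorem}\label{SW}{\rm\cite{Widom76}}
Let $b\in C^\infty(1,s)$, with $\det b$ nowhere zero and of winding number zero. Then
$$\lim_{t\to\infty}\frac{\det T_t(b)}{\exp(t\int_\TT\log\det b)}=E(b):=\det\big(T(b)T(b^{-1})\big).$$
Moreover, $E(b)\ne0$ if and only if $T(b)$ and $T(\widetilde b)$ are invertible.
\end{Theorem}

Let $Z_t$ be the cyclic shift of order $t$ that extends $J_t^{(1)}$. Replacing every $J_{n_i}^{(l_i)}$ in \eqref{Tn} by $Z_{n_i}^{l_i}$ gives the circulant $C_n(f)$. The map $f\mapsto C_n(f)$ is multiplicative. Making the replacement only for $i\ne j$ gives a matrix $T_n^j(f)$. For an invertible symbol $a$, which we omit from the notation, define
$$V_j:=C_n-T_n^j,\qquad B_n:=T_n-C_n+\sum_jV_j,\qquad P_n:=(I-V_1C_n^{-1})\cdots(I-V_kC_n^{-1})\,C_n .$$
The discrete Fourier transform in the levels other than $j$ turns $V_jC_n^{-1}$ into the direct sum, over $y\in Y_j$, of the matrices
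$$X_{j,y}:=I-T_{n_j}(a_{j,y})C_{n_j}^{-1}(a_{j,y}).$$
Therefore
\begin{equation}\label{prod}
\frac{\det P_n(a)}{\det C_n(a)}=\prod_{j=1}^k\prod_{y\in Y_j}E_{n_j}(a_{j,y}),\qquad\mbox{where}\quad E_t(b):=\frac{\det T_t(b)}{\det C_t(b)}.
\end{equation}

\begin{Lemma}\label{schatten}
Let $0<p\le1$, and let $a$ and $a^{-1}$ stay in a bounded subset of $C^\infty(k,s)$. Then $\|T_n-C_n\|_p^p\le C\,\partial n$ and $\|X_{j,y}\|_1\le C$. Moreover, for $i\ne j$,
$$\|B_n\|_p^p+\|V_iC_n^{-1}V_j\|_p^p+\|T_n-P_n\|_p^p\le C\,\partial^2n .$$
\end{Lemma}
\begin{proof}
The matrix $D_t^{(l)}:=Z_t^l-J_t^{(l)}$ has norm at most $1$ and rank at most $|l|$. Substitute $J=Z-D$ in the definitions, use $C_n^{-1}(a)=C_n(a^{-1})$, and expand. Each term of $T_n-C_n$ has a factor $D$ in some level $j$, so its rank is at most $s|l|\hn/n_j$. Each term of $B_n$, and each term of $V_iC_n^{-1}V_j$, has factors $D$ in two different levels $i,j$. Its rank is at most $s|l||l'|\hn/(n_in_j)$, where $l,l'$ are the frequencies carried by these factors. Since the Fourier coefficients decay faster than any power, subadditivity gives the bounds for these three matrices. The bound for $X_{j,y}$ follows from the one-level case. Finally, $P_n-T_n+B_n$ is a finite sum of products of bounded matrices, each containing some $V_iC_n^{-1}V_j$ with $i\ne j$.
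\end{proof}

By \eqref{det} and Lemma \ref{schatten},
\begin{equation}\label{Pinv}
\|P_n^{-1}(a)\|\le C\max_{j,\ y\in Y_j}|E_{n_j}(a_{j,y})|^{-k}.
\end{equation}
Assume now \eqref{S}, and put $a^z:=f-zg$. The Toeplitz matrices of $g$ and of its sections have uniformly bounded inverses. So we can fix $z_0>0$ such that, for $|z|\ge z_0$, we have $z\in\Omega$ and the Toeplitz matrices of $a^z$ and of its sections have inverses of norm at most $1$. Set
$$u_n(z):=\frac1{\partial n}\log\Big|\frac{\det T_n(a^z)}{\det C_n(a^z)}\Big|,\qquad
\widetilde u_n(z):=\frac1{\partial n}\log\Big|\frac{\det P_n(a^z)}{\det C_n(a^z)}\Big|,\qquad
G_n(a):=\log\Big|\frac{\det T_n(a)}{\det P_n(a)}\Big| .$$
On $\Omega$, the measure $\frac{\partial n}{2\pi}\Delta u_n$ counts the eigenvalues of $A_n$. By \eqref{prod}, the measure $\frac{\partial n}{2\pi}\Delta\widetilde u_n$ counts those of all the $A_{n_j}^{j,y}$ with $y\in Y_j$.

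\begin{Lemma}\label{normal}
Assume \eqref{S}. The holomorphic functions $z\mapsto E_t(a^z_{j,y})$ are bounded on compact subsets of $\Omega$, and bounded away from zero at each point with $|z|\ge z_0$, uniformly in $t$ and $y$. As $t\to\infty$ they converge to $E(a^z_{j,y})$, uniformly in $y$ and locally uniformly in $z\in\Omega$. The families $\{u_n\}$ and $\{\widetilde u_n\}$ satisfy the hypotheses of Theorem \ref{compact} on $\Omega$.
\end{Lemma}
\begin{proof}
All the upper bounds follow from Lemma \ref{schatten} and \eqref{det}, with the circulant in the role of $P$. The lower bounds for $|z|\ge z_0$ follow by giving that role to the Toeplitz matrix. For $\widetilde u_n$ use \eqref{prod}.

The winding number of $\det a^z_{j,y}$ vanishes for large $z$, hence on all of $\Omega$. Thus $\log\det a^z_{j,y}$ is smooth and periodic, and its Riemann sums on $t$ points have error $o(1/t)$. Theorem \ref{SW} now gives pointwise convergence. By the proof of Lemma \ref{schatten}, $X_{j,y}$ is Lipschitz in $(y,z)$ in trace norm, locally in $z$ and uniformly in its order. So the functions are equicontinuous, and the convergence is uniform.
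\end{proof}

\begin{Definition}\label{edge}
Assume \eqref{S}. The $j$-th \emph{edge measure} $\nu_j$ on $\Omega$ is given by
$$\int\varphi\,d\nu_j:=\int_{\TT^{k-1}}\ \sum_{z\in\Omega:\ E(a^z_{j,y})=0}\varphi(z)\ dy,$$
where zeros are counted with multiplicity. The set of all these zeros, as $y$ varies, is denoted by $\Sigma_j$. The \emph{edge spectrum} is $\Sigma:=\bigcup_j\Sigma_j$, and $\Omega_\infty$ is the unbounded component of $\Omega\setminus\Sigma$.
\end{Definition}

By Hurwitz's theorem, the inner sum is continuous in $y$ when $\varphi$ is continuous with compact support in $\Omega$, and $\Sigma_j$ is the support of $\nu_j$. By Theorem \ref{SW}, $\Sigma_j$ consists of the eigenvalues in $\Omega$ of the half-line pencils attached to the two faces orthogonal to direction $j$.

\begin{Theorem}\label{loc}
Assume \eqref{S}, and let $K\subset\Omega$ be compact. The number of eigenvalues of $A_n$ in $K$ is $O(\partial n)$. If $K\subset\Omega_\infty$, it is $O(\partial^2n)$ as $n\to\infty$.
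\end{Theorem}
\begin{proof}
The first claim is the usual perturbation determinant argument: apply Theorem \ref{compact} to $u_n$. For the second, take a domain that contains $K$ and $z_0$ and has compact closure in $\Omega_\infty$. For large $n$, Lemma \ref{normal} and \eqref{Pinv} give $\|P_n^{-1}(a^z)\|\le C$ on it. Hence $G_n(a^z)/\partial^2n$ is subharmonic there. By \eqref{det} and Lemma \ref{schatten}, it is bounded above on the domain and bounded below at $z_0$. Apply Theorem \ref{compact} again.
\end{proof}

For $s=1$ the constant $E(b)$ is an exponential, so $\Sigma=\emptyset$. Under \eqref{S}, outliers of order $\partial n$ therefore occur only for matrix-valued symbols.

If $g$ is singular somewhere, $\|T_n^{-1}(g)\|$ is unbounded and the proof above breaks down. The bound survives, without a logarithmic loss.

\begin{Theorem}\label{deg}
Let $g$ be a trigonometric polynomial with ${\rm Re}\,g\ge0$ and $\det{\rm Re}\,g\not\equiv0$. Let $h\in C^\infty(k,s)$ and $f=gh$. Then every $T_n(g)$ is invertible and, for each $\epsilon>0$, at most $C_\epsilon\,\partial n$ eigenvalues of $A_n$ have distance at least $\epsilon$ from $\CC\setminus\Omega$.
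\end{Theorem}

The proof uses a weight. For an index $i$ in the box, put $d_i:=\min_j\min(i_j,n_j+1-i_j)$, and let $\Lambda:={\rm diag}(d_i^\kappa)\otimes I_s$.

\begin{Lemma}\label{weight}
For $g$ as in Theorem \ref{deg}, $T_n(g)$ is invertible, and there are $p\in(0,1]$ and $\kappa>0$ such that $\|\Lambda^{-1}T_n^{-1}(g)\Lambda^{-1}\|_p^p\le C\,\partial n$.
\end{Lemma}
\begin{proof}
With $q:=\det{\rm Re}\,g$ we have ${\rm Re}\,g\ge c|q|^2I$. So $H:=T_n({\rm Re}\,g)$ is positive definite. Write $T_n(g)=H^{1/2}(I+\ii H')H^{1/2}$ with $H'$ Hermitian. This matrix is invertible, and H\"older's inequality gives
$$\|\Lambda^{-1}T_n^{-1}(g)\Lambda^{-1}\|_p\le\|H^{-1/2}\Lambda^{-2}H^{-1/2}\|_p.$$
Now $\Lambda^{-2}$ is at most the sum of the analogous matrices for the $2k$ faces. By subadditivity and symmetry, it suffices to bound $\|\Lambda_1^{-1}H^{-1}\Lambda_1^{-1}\|_p^p$, where $\Lambda_1:={\rm diag}(i_1^\kappa)\otimes I_s$, for all small $p$ and all $\kappa$ large in terms of $p$.

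Let $\zeta={\rm e}^{\ii x_1}$ and $y=(x_2,\ldots,x_k)$. After multiplication by a power of $\zeta$, we have $q=\sum_{t=0}^rq_t(y)\zeta^t$ with $q_0\not\equiv0$. Where $q_0(y)\ne0$, write $q=q_0\prod_{i=1}^r(1-\alpha_i\zeta)$. Replace $\alpha_i$ by $1/\overline\alpha_i$ whenever $|\alpha_i|>1$, and call the resulting product $q_+$. Then $|q|\ge|q_0||q_+|$ on the unit circle, and the $t$-th Taylor coefficient of $1/q_+$ has modulus at most $(t+1)^r$. A polynomial $v=\sum_{t\ge1}v_t\zeta^{t-1}$ equals $(q_+v)/q_+$, so
$$|q_0|\,|v_t|\le t^{r+1}\|qv\|_{L^2(\TT)}.$$
Square this, multiply by $t^{-2r-4}$, sum over $t$ and integrate in $y$. With $n'=(n_2,\ldots,n_k)$ we obtain
$$H\ge c\ {\rm diag}(i_1^{-2r-4})\otimes T_{n'}(|q_0|^2)\otimes I_s .$$
Small negative powers of a nonzero trigonometric polynomial are integrable, so $\int|q_0|^{-2p}<\infty$ for small $p$. Apply Jensen's inequality to each vector of an orthonormal eigenbasis and add the results. This gives ${\rm tr}\,(T_{n'}(|q_0|^2))^{-p}\le(\hn/n_1)\int|q_0|^{-2p}$. For $\kappa\ge r+2+1/p$ we conclude that $\|\Lambda_1^{-1}H^{-1}\Lambda_1^{-1}\|_p^p\le C(\hn/n_1)\sum_tt^{-2}$.
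\end{proof}

\begin{proof}[Proof of Theorem \ref{deg}]
A cyclic shift by $l$ changes $d_i$ by at most $|l|$. So conjugation by $\Lambda$ multiplies the entries of the $l$-th term of $T_n$ or $C_n$ by at most $(1+|l|)^\kappa$. For smooth $a$, the matrices $\Lambda^{-1}T_n(a)\Lambda$ and $\Lambda^{-1}C_n(a)\Lambda$ are therefore bounded, and $\|\Lambda^{-1}(T_n(a)-C_n(a))\Lambda\|_p^p\le C\,\partial n$.

The $i$-th block row of $R_n:=T_n(gh)-T_n(g)T_n(h)$ vanishes when $d_i$ exceeds the degrees of $g$; see the proof of \cite[Proposition 1]{DGMSS}. Hence $\Lambda R_n\Lambda$ is bounded. Since $A_n=T_n(h)+T_n^{-1}(g)R_n$, Lemma \ref{weight} gives
$$\|\Lambda^{-1}(A_n-C_n(h))\Lambda\|_p^p\le C\,\partial n.$$
The function
$$\frac{\det(A_n-zI)}{\det(C_n(h)-zI)}=\det\Big(I+\Lambda^{-1}(A_n-C_n(h))\Lambda\cdot\Lambda^{-1}C_n((h-zI)^{-1})\Lambda\Big)$$
is holomorphic on $\Omega\cup\{\infty\}$ and equals $1$ at $\infty$. By \eqref{det}, its modulus is at most $\exp(C\,\partial n)$ on each compact subset of $\Omega\cup\{\infty\}$. Theorem \ref{compact} bounds the number of its zeros there.
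\end{proof}

\section{Spectral distribution results for the outliers of $\{T_n^{-1}(g)T_n(f)\}_{n\in\mathbb N^k}$}\label{secdist}

Throughout this section \eqref{S} holds.

\begin{Definition}
The outliers \emph{follow the edge law} if, for every continuous $\varphi$ with compact support in $\Omega$,
\begin{equation}\label{law}
N(\varphi,A_n)=\sum_{j=1}^k\frac{\hn}{n_j}\int\varphi\,d\nu_j+o(\partial n)\qquad\mbox{as }n\to\infty.
\end{equation}
\end{Definition}

By Theorem \ref{loc}, it is enough to check \eqref{law} for $\varphi\in C^2$. For such $\varphi$,
\begin{equation}\label{green}
N(\varphi,A_n)-\sum_{j=1}^k\sum_{y\in Y_j}N(\varphi,A_{n_j}^{j,y})=\frac1{2\pi}\int_\Omega G_n(a^z)\,\Delta\varphi(z)\,d^2z .
\end{equation}
By Lemma \ref{normal} and Hurwitz's theorem, $N(\varphi,A_t^{j,y})$ converges, uniformly in $y$, to the inner sum of Definition \ref{edge}. Passing to Riemann sums, we get
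\begin{equation}\label{riemann}
\sum_{j=1}^k\sum_{y\in Y_j}N(\varphi,A_{n_j}^{j,y})=\sum_{j=1}^k\frac{\hn}{n_j}\int\varphi\,d\nu_j+o(\partial n).
\end{equation}
So everything depends on $G_n$. We first record a boundary analogue of the theorems of \cite{Tilli,DNS,DGMSS}.

\begin{Proposition}\label{tilli}
If $\Sigma$ has empty interior and $\Omega\setminus\Sigma$ is connected, the outliers follow the edge law.
\end{Proposition}
\begin{proof}
Let $u,\widetilde u$ be subharmonic limits of $u_n,\widetilde u_n$ along a common sequence $n\to\infty$. By the proof of Theorem \ref{loc}, $G_n(a^z)/\partial^2n$ is bounded in $L^1_{\rm loc}(\Omega_\infty)$. Hence $u=\widetilde u$ on $\Omega_\infty$. A domain is non-thin at every point of its closure \cite[Theorem 3.8.3]{Ransford}. This means that the value of a subharmonic function at such a point is its upper limit from the domain. As $\Omega_\infty$ is dense in $\Omega$, we get $u=\widetilde u$ on $\Omega$. Now use \eqref{green} and \eqref{riemann}.
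\end{proof}

These hypotheses are restrictive. The edge eigenvalues depend on $k-1$ periodic parameters, so one expects them to enclose regions when $k=2$ and to fill regions when $k\ge3$. Our main theorem dispenses with both hypotheses.

Fix positive numbers $\gamma_l$, $l\in\mathbb Z^k$, that decay faster than every power of $|l|$ and satisfy $\gamma_l\ge c_\epsilon\exp(-|l|^\epsilon)$ for every $\epsilon>0$. An example is any positive multiple of $\exp(-\log^2(2+|l|))$. Let $\Xi_l\in\mathcal M_s$ be matrices all of whose entries are independent standard complex Gaussian variables. For $f_0\in C^\infty(k,s)$, the symbol
\begin{equation}\label{random}
f(x)=f_0(x)+\sum_{l\in\mathbb Z^k}\gamma_l\,\Xi_l\,{\rm e}^{\ii\langle l,x\rangle}
\end{equation}
is almost surely smooth. We say that a property holds for \emph{almost every smooth $f$} if it holds almost surely for each choice of $f_0$. This is the notion behind prevalence \cite{HSY}.

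\begin{Theorem}\label{main}
Let $k\ge2$ and $f_0,g\in C^\infty(k,s)$, with ${\rm Re}\,g$ positive definite everywhere. Let $f$ be given by \eqref{random}. With probability one, for every $\varphi\in C^2$ with compact support in $\Omega$ and every $\epsilon>0$,
\begin{equation}\label{sharp}
\Big|N(\varphi,A_n)-\sum_{j=1}^k\sum_{y\in Y_j}N(\varphi,A_{n_j}^{j,y})\Big|\le C\,\hn^\epsilon\,\partial^2n\qquad\mbox{for all }n\in\mathbb N^k,
\end{equation}
where $C$ depends on $f,g,\varphi,\epsilon$. In particular, for $k=2$ the outliers almost surely follow the edge law. For $k\ge3$ they do so as $n\to\infty$ with $\min_jn_j\ge\hn^\alpha$, for any fixed $\alpha>0$.
\end{Theorem}

Here $\Omega$ and $\nu_j$ are those of the sampled symbol $f$. The difficulty is the lower bound for $G_n$. The matrix $T_n$ is close to $P_n$, but this does not prevent it from being nearly singular. We shall join $T_n$ to $C_n$ by a holomorphic family of multilevel Toeplitz matrices. The family couples opposite faces of the box with a strength chosen \emph{separately for each tangential frequency} $y$, so that no one-level problem becomes singular on the way. The next lemma makes this choice. Its estimate of the hyperbolic metric is of the kind introduced by Beardon and Pommerenke \cite{BP}.

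\begin{Lemma}\label{disk}
For every $M\ge1$ there are $C,\delta_0>0$ with the following property. Let $0<\delta<\delta_0$ and $\tau_0:=1-(\log(1/\delta))^{-C}$. If a square matrix $X$ satisfies $\|X\|_1\le M$ and $|\det(I-X)|\ge\delta$, then there is a holomorphic $\phi:\DD\to D(0,4)$ such that
$$\phi(0)=1,\qquad\phi(\tau_0)=0,\qquad\|(I-\phi(\tau)X)^{-1}\|\le\delta^{-C}\quad\mbox{for all }\tau\in\DD.$$
\end{Lemma}
\begin{proof}
Constants depend only on $M$. Put $e(\xi):=\det(I-(1-\xi)X)$. Then $e(1)=1$, $|e(0)|\ge\delta$ and $|e(\xi)|\le\exp(M|1-\xi|)$. Let $\xi_1,\ldots,\xi_R$ be the zeros of $e$ with $|\xi_i|\le4$. Each $(1-\xi_i)^{-1}$ is an eigenvalue of $X$, so $R\le5M$ and $|1-\xi_i|\ge1/M$. Cauchy's estimate for $e'$ gives $|\xi_i|\ge c_0\delta$.

The quotient $e(\xi)/\prod_i(\xi-\xi_i)$ is bounded on $|\xi|\le5$ by the maximum principle. It has no zeros in $|\xi|\le4$, and its modulus at $1$ is at least $5^{-R}$. By Harnack's inequality its modulus is at least $c$ on $D(0,3)$. So \eqref{det} gives $\|(I-(1-\xi)X)^{-1}\|\le\delta^{-C}$ on
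$$U:=D(0,3)\setminus\bigcup_i\overline{D(\xi_i,\delta^2)}.$$

Choose $\theta$ with $|\theta|\le1/(4M)$ and at angular distance at least $c$ from every $\xi_i$. Consider the polygonal path from $0$ to ${\rm e}^{\ii\theta}$ to $1$. We estimate its hyperbolic length in $U$ by comparison with disks and annuli contained in $U$. The second segment has bounded length, because $D(1,1/(2M))\subset U$. So has the part where $|\xi|\le c_0\delta/4$, because $D(0,c_0\delta/2)\subset U$.

The remaining points are $\xi={\rm e}^{t+\ii\theta}$ with $t_0:=\log(c_0\delta/4)\le t\le0$. For them $D(\xi,c|\xi|)\subset U$, so the length element is at most $C\,dt$. Let $L(t)$ be the distance from $t$ to the set $\{t_0,0,\log|\xi_1|,\ldots,\log|\xi_R|\}$. If $L(t)\ge2$, the annulus $\{\xi':|\log|\xi'|-t|<L(t)-1\}$ lies in $U$, so the length element is at most $C\,dt/L(t)$. The total length is thus at most
$$C+C\int_{t_0}^0\frac{dt}{1+L(t)}\le C\log\log(1/\delta).$$
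Lift the path to the universal cover of the component of $U$ that contains it. We obtain a holomorphic $\chi:\DD\to U$ with $\chi(0)=0$ and $\chi(\tau_1)=1$, where $0<\tau_1\le\tau_0$. Take $\phi(\tau):=1-\chi(\tau\tau_1/\tau_0)$.
\end{proof}

We also need to know that a bounded holomorphic function is rarely very small. Part (i) below is a Cartan-type estimate, and part (ii) is in the spirit of \cite{NSV}.

\begin{Lemma}\label{cartan}
The following statements hold with absolute constants.
\begin{itemize}
\item[(i)] Let $\Psi$ be holomorphic on $\DD$, with $|\Psi|\le1$ and $|\Psi(\tau_0)|\ge{\rm e}^{-r}$. For $0<\rho\le1/2$ there is $\tau$ with $|\tau|=\rho$ and $\log|\Psi(\tau)|\ge-Cr\log(1/\rho)/(1-|\tau_0|)$.
\item[(ii)] Let $\Psi$ be holomorphic on the unit ball of a complex normed space of dimension $d$. Suppose that $|\Psi|\le1$ and that $|\Psi(w_*)|\ge{\rm e}^{-r}$ for some $\|w_*\|\le1/8$. In any ball of radius $\rho\le1/16$ containing the origin, the set $\{|\Psi|<{\rm e}^{-t}\}$ has relative volume at most $C\exp\big(-ct/(r\log(d/\rho))\big)$.
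\end{itemize}
\end{Lemma}
\begin{proof}
(i) The function $v:=-\log|\Psi|$ is a nonnegative harmonic function plus a sum of terms $\log|(1-\overline\alpha\tau)/(\tau-\alpha)|$, one for each zero $\alpha$. Such a term is at least $(1-|\alpha|)(1-|\tau_0|)/8$ at $\tau_0$. It is at most $C(1-|\alpha|)\log(4/|\tau-\alpha|)$ for $|\tau|\le1/2$. Together with Harnack's inequality, this yields a probability measure $m$ on $\DD$ such that
\begin{equation}\label{riesz}
v(\tau)\le\frac{C_0r}{1-|\tau_0|}\int\log\frac4{|\tau-\alpha|}\,dm(\alpha)\qquad(|\tau|\le1/2).
\end{equation}
Average over $|\tau|=\rho$ to obtain (i).

(ii) If $\tau_0=0$, then \eqref{riesz} and Jensen's inequality bound the mean of $\exp(v/(2C_0r))$ on $|\tau|=1/2$ by an absolute constant. So $v>t$ on a fraction at most $C{\rm e}^{-ct/r}$ of that circle.

Let $w_0$ be the center of the given ball. Apply (i) to $\tau\mapsto\Psi(w_0+2\tau(w_*-w_0))$. We find $w_1$ with $\|w_1-w_0\|\le\rho/d$ and $\log|\Psi(w_1)|\ge-Cr\log(d/\rho)$. The ball of center $w_1$ and radius $\rho(1+1/d)$ contains the given ball, and its volume is at most ${\rm e}^2$ times larger. It is invariant under the rotations $w\mapsto w_1+{\rm e}^{\ii\theta}(w-w_1)$. For each $w$ in it, apply the circle estimate to $\tau\mapsto\Psi(w_1+2\tau(w-w_1))$, and then average over $w$.
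\end{proof}

Let $\mathcal V_n$ be the space of $\mathcal M_s$-valued trigonometric polynomials $w$ with frequencies $|l_j|<n_j$, normed by $\|w\|:=\sum_l\|\widehat w_l\|$. Every multilevel block Toeplitz matrix with level sizes $n$ equals $T_n(w)$ for exactly one $w\in\mathcal V_n$, and $\|w\|\le2^k\hn\|T_n(w)\|$.

Given a closed bounded set $\mathcal B\subset C^\infty(k,s)$ and a number $\beta\ge1$, call a symbol $a$ \emph{$n$-admissible} if
$$a,\,a^{-1}\in\mathcal B\qquad\mbox{and}\qquad|E_{n_j}(a_{j,y})|\ge\hn^{-\beta}\quad\mbox{for all $j$ and all $y\in Y_j$}.$$

\begin{Proposition}\label{key}
Fix $\mathcal B$, $\beta$ and $\epsilon>0$, and let $\hn$ be large enough in terms of them. Let $a$ be $n$-admissible. In every ball of $\mathcal V_n$ that has radius $\exp(-\hn^\epsilon)$ and contains the origin, the set
$$\{w:\ |G_n(a+w)|>\hn^{5\epsilon}\,\partial^2n\}$$
has relative volume at most $\exp(-\hn^\epsilon)$.
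\end{Proposition}
\begin{proof}
Matrices written without an argument refer to $a$. Put $r:=\hn^\epsilon\partial^2n$.

\emph{Step 1: a holomorphic family joining $T_n$ to $C_n$.} Apply Lemma \ref{disk} with $\delta=\hn^{-\beta}$ to every $X_{j,y}$, $y\in Y_j$. We obtain functions $\phi_{j,y}$ with a common $\tau_0\ge1/2$, and $1-\tau_0\ge(\log\hn)^{-C}$. Let $\Phi_j(\tau)$ act as the identity in level $j$ and in the block index. In the other levels, let it act as the circulant with eigenvalue $\phi_{j,y}(\tau)$ at the frequency $y$. Then $\|\Phi_j\|\le4$, and $\Phi_j$ commutes with $V_j$ and $C_n$. Define
$$\mathsf T(\tau):=C_n-\sum_j\Phi_j(\tau)V_j+\Big(1-\frac\tau{\tau_0}\Big)B_n,\qquad
\mathsf P(\tau):=\big(I-\Phi_1(\tau)V_1C_n^{-1}\big)\cdots\big(I-\Phi_k(\tau)V_kC_n^{-1}\big)\,C_n .$$
Both are holomorphic and uniformly bounded on $\DD$, and
$$\mathsf T(0)=T_n,\qquad\mathsf P(0)=P_n,\qquad\mathsf T(\tau_0)=\mathsf P(\tau_0)=C_n .$$
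The matrix $\Phi_jV_j$ is Toeplitz in level $j$ and circulant in the others. Since circulants are Toeplitz, $\mathsf T(\tau)$ is a multilevel block Toeplitz matrix for every $\tau$.

The $j$-th factor of $\mathsf P$ is unitarily similar to $\bigoplus_y(I-\phi_{j,y}X_{j,y})$. Hence $\|\mathsf P^{-1}(\tau)\|\le\hn^{C_1}$, with $C_1$ depending only on $\mathcal B$ and $\beta$. For $i\ne j$, the commutation relations give
$$(\Phi_iV_iC_n^{-1})(\Phi_jV_jC_n^{-1})=\Phi_i\,(V_iC_n^{-1}V_j)\,C_n^{-1}\Phi_j .$$
Expanding $\mathsf P$ and using Lemma \ref{schatten}, we get $\|\mathsf T(\tau)-\mathsf P(\tau)\|_p^p\le C_p\,\partial^2n$ for every $p\in(0,1]$. No regularity of $\phi_{j,y}$ in $y$ is needed here. Fix $p$ with $C_1p\le\epsilon/2$. By \eqref{det}, the holomorphic function
\begin{equation}\label{ratio}
{\rm e}^{-r}\det\mathsf T(\tau)/\det\mathsf P(\tau)
\end{equation}
has modulus at most $1$ on $\DD$. It equals ${\rm e}^{-r}$ at $\tau_0$.

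\emph{Step 2: an upper bound near $a$.} Let $\rho_0:=\hn^{-C_1-2-1/p}$. A matrix within $C\rho_0$ of $P_n$ has an inverse of norm at most $2\hn^{C_1}$, and its determinant is $(1+O(1/\hn))\det P_n$. If $\|w\|<\rho_0$, then $P_n(a+w)$ and $T_n(a+w)$ are within $C\rho_0$ of $P_n$ and $T_n$, respectively. Therefore
$$\|T_n(a+w)-P_n(a+w)\|_p^p\le C\,\partial^2n+C\hn\rho_0^p\le C\,\partial^2n.$$
By \eqref{det}, the function
$$\Psi(w):={\rm e}^{-r}\det T_n(a+w)/\det P_n(a+w)$$
is holomorphic and of modulus at most $1$ for $\|w\|<\rho_0$. In particular, $G_n(a+w)\le r$ there.

\emph{Step 3: the lower bound.} Apply Lemma \ref{cartan}(i) to \eqref{ratio}. There is $\tau_*$ with $|\tau_*|=\rho_0/\hn^2$ at which \eqref{ratio} has modulus at least $\exp(-r(\log\hn)^C)$. By Cauchy's estimate, $\mathsf T(\tau_*)$ and $\mathsf P(\tau_*)$ are within $C|\tau_*|$ of $T_n$ and $P_n$. Since $\mathsf T(\tau_*)$ is Toeplitz, it equals $T_n(a+w_*)$ with $w_*\in\mathcal V_n$ and $\|w_*\|\le\rho_0/8$. By Step 2, the determinants of $\mathsf P(\tau_*)$ and $P_n(a+w_*)$ have ratio $1+O(1/\hn)$. So $|\Psi(w_*)|\ge\exp(-r\hn^\epsilon)$.

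Now rescale by $\rho_0$ and apply Lemma \ref{cartan}(ii) with $t=\hn^{5\epsilon}\partial^2n$. The dimension is at most $2^ks^2\hn$, so the logarithm in that lemma is at most $2\hn^\epsilon$. Thus $G_n(a+w)<-t$ on a set of relative volume at most $C\exp(-c\,\hn^{2\epsilon})$.
\end{proof}

The passage from one good perturbation to almost sure eigenvalue asymptotics goes back to work on non-selfadjoint differential operators; see \cite{BMS} and its references. In our setting it runs as follows.

\begin{proof}[Proof of Theorem \ref{main}]
Fix $\mathcal B$, $\beta$, $\epsilon$ and $z\in\CC$. Let $\mathcal E_n(z)$ be the set of symbols $f$ such that $f-zg$ is $n$-admissible and $|G_n(f-zg)|>\hn^{5\epsilon}\partial^2n$. Let $W$ be independent of $f$ and uniformly distributed on the ball $O\subset\mathcal V_n$ of center $0$ and radius $\rho=\exp(-\hn^\epsilon)$.

If $f+O$ contains a point $f'$ of $\mathcal E_n(z)$, apply Proposition \ref{key} to $a=f'-zg$ and to the ball $f-f'+O$. It shows that $f+W\in\mathcal E_n(z)$ has conditional probability at most $\exp(-\hn^\epsilon)$, given $f$. If there is no such point, this probability is zero.

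Translating a standard complex Gaussian vector changes its law, in total variation, by at most the Euclidean length of the translation. So the laws of $f$ and $f+W$ differ by at most $\sqrt s\,\rho/\min_{|l|\le\hn}\gamma_l$. By the lower bound on $\gamma_l$,
$$\mathbb P\big(f\in\mathcal E_n(z)\big)\le C\exp(-\hn^\epsilon/2),$$
uniformly in $z$. The series $\sum_{n\in\mathbb N^k}\hn^2\exp(-\hn^\epsilon/2)$ converges. Fubini's theorem, Markov's inequality and the Borel--Cantelli lemma show that, for each $M$, almost surely
\begin{equation}\label{area}
{\rm area}\{z:\ |z|\le M,\ f\in\mathcal E_n(z)\}\le\hn^{-2}\qquad\mbox{for all but finitely many }n.
\end{equation}

For $M\in\mathbb N$, consider all symbols $a^z=f-zg$ such that $\|\Xi_l\|\le M(1+|l|)$ for all $l$, $|z|\le M$, and $\sup_x\|a^z(x)^{-1}\|\le M$. They and their inverses lie in a deterministic closed bounded set $\mathcal B_M$. Almost surely, the bound on the $\Xi_l$ holds for some $M$, and \eqref{area} holds with $\mathcal B=\mathcal B_M$ for all $M,\beta\in\mathbb N$ and all rational $\epsilon>0$. Fix such an $f$ and a compact set $K\subset\Omega$. Take $M$ so large that $K\subset D(0,M)$ and $a^z,(a^z)^{-1}\in\mathcal B_M$ for all $z\in K$.

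By Lemma \ref{normal}, the functions $z\mapsto E_t(a^z_{j,y})$ form a normal family with no identically zero limit. Hence on $K$ each of them is bounded below in modulus by $c\prod_i|z-z_i|$, with $c$ and the number of factors controlled uniformly. It follows that
$${\rm area}\{z\in K:|E_t(a^z_{j,y})|<\delta\}\le C\delta^c,$$
uniformly in $t,j,y$. Admissibility involves at most $k\hn$ pairs $(j,y)$. So for $\beta$ large, $a^z$ is $n$-admissible for all $z\in K$ outside a set of area $C\hn^{-2}$.

Combining this with \eqref{area}, we have $|G_n(a^z)|\le\hn^{5\epsilon}\partial^2n$ on $K$ outside a set of area $C\hn^{-2}$. On the other hand, $G_n(a^z)=\partial n\,(u_n-\widetilde u_n)$ has norm $O(\hn)$ in $L^2(K)$, by Lemma \ref{normal} and Theorem \ref{compact}. The Cauchy--Schwarz inequality gives
$$\int_K|G_n(a^z)|\,d^2z\le C\hn^{5\epsilon}\partial^2n+C.$$
Since $\epsilon$ is arbitrary, \eqref{green} yields \eqref{sharp}.

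For $k=2$ we have $\partial^2n=1$ and $\partial n\ge\hn^{1/2}$. In general $\partial^2n\le k\,\partial n/\min_jn_j$. So in the stated regimes the error is $o(\partial n)$ for small $\epsilon$, and \eqref{riemann} gives \eqref{law}.
\end{proof}

\section{Some applications and examples}\label{secappl}

\subsection{Outliers and Chern numbers}

Let $k=2$ and assume \eqref{S}. For a smooth Jordan curve $\Gamma\subset\Omega$, let $\Pi(x):=\frac1{2\pi\ii}\oint_\Gamma(zI-h(x))^{-1}dz$. The range of $\Pi$ is a vector bundle on $\TT^2$, whose first Chern number we denote by ${\rm Ch}(\Gamma)$. The next statement is the half-plane bulk--edge correspondence, a form of Bott periodicity \cite{Atiyah}. We include the standard argument, adapted to pencils.

\begin{Proposition}\label{chern}
If ${\rm Ch}(\Gamma)\ne0$, then $\Gamma$ meets both $\Sigma_1$ and $\Sigma_2$.
\end{Proposition}
\begin{proof}
For a map $F:\Gamma\times\TT^2\to GL_s(\CC)$, let $\deg F:=\frac1{24\pi^2}\int{\rm tr}(F^{-1}dF)^3$. This is a homotopy invariant, and so is defined for continuous maps. It is additive under products, and it vanishes if $F$ is independent of one of the three variables.

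Suppose that $\Gamma\cap\Sigma_1=\emptyset$. Then every $T(a^z_{1,y})$ with $z\in\Gamma$ is invertible. So $a^z$ has a canonical Wiener--Hopf factorization $a_-a_+$ in $x_1$, continuous in $(z,y)$ when normalized \cite{CG}. The factors extend invertibly to the exterior and the interior of the unit circle, respectively, so they have degree zero. As $\deg g=0$, we get $\deg(h-zI)=0$.

For $z_1$ inside $\Gamma$,
$$h-zI=\big[(z_1-z)\Pi+I-\Pi\big]\Big[\frac{h-zI}{z_1-z}\Pi+I-\Pi\Big]\big[\Pi+(h-zI)(I-\Pi)\big].$$
The second factor extends invertibly to the exterior of $\Gamma$, including $\infty$, and the third to the interior. The first is the Bott loop of $\Pi$, of degree $\pm{\rm Ch}(\Gamma)$. Hence ${\rm Ch}(\Gamma)=0$. The argument for $\Sigma_2$ is the same.
\end{proof}

Suppose that ${\rm Ch}(\Gamma)\ne0$ and that the edge law holds, as it does for almost every smooth $f$. Since $\Sigma_j$ is the support of $\nu_j$, each neighborhood of $\Gamma$ then contains at least $c(n_1+n_2)$ eigenvalues of $A_n$ for large $n$. One might expect a topological conclusion of this kind to hold for every symbol. It does not.

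\begin{Theorem}\label{counter}
Let $k=2$ and $g=I$. For each integer $m\ne0$ there is a trigonometric polynomial $f$ with values in $\mathcal M_{8|m|}$ such that:
\begin{itemize}
\item $\ER(f)\subset\mathbb R$, and ${\rm Ch}(\Gamma)=m$ for a circle $\Gamma$ enclosing exactly the rightmost component of $\ER(f)$;
\item for every $n\in\mathbb N^2$, all the eigenvalues of $T_n(f)$ lie in $\ER(f)$.
\end{itemize}
In particular, the edge law fails for $f$.
\end{Theorem}

The construction borrows two devices from lattice models: sublattices of unequal size, as in \cite{KMB}, and passing to a square root, as in \cite{Ark}.

\begin{proof}
Reflecting one variable changes the sign of the Chern number and permutes the rows and columns of $T_n(f)$. Direct sums add Chern numbers. So one example with $s=8$ and ${\rm Ch}=\pm1$ is enough.

\emph{Step 1: a $2\times2$ symbol.} Put $\zeta={\rm e}^{\ii x_1}$, $\omega={\rm e}^{\ii x_2}$ and
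$$\psi:=\ii+\sqrt2\,\zeta,\qquad q:=\omega-\psi,\qquad\mu(\omega):=1+\frac{\omega(\omega-1)(\omega-\ii)}{1+\ii}.$$
Then $\mu(0)=\mu(\ii)=\mu(1)=1$ and $\mu(-1)=-1$. The zeros of $q$ on $\TT^2$ are the two points $\omega=\pm1$, $\zeta=(\pm1-\ii)/\sqrt2$. They are nondegenerate, because $\omega/\zeta$ is not real there.

We compute modulo $q$ in the ring of trigonometric polynomials. Expanding $|\omega-\ii|^2=|q+\sqrt2\zeta|^2$ gives $\ii(\omega-\overline\omega)\equiv\sqrt2\,\zeta\overline q$. So $\omega^2-1$ is congruent to a multiple of $\overline q$. As $\omega^2-1$ divides $\mu^2-1$, we have $\mu^2\equiv1+\eta\overline q$ for some trigonometric polynomial $\eta$. Define
$$\rho:=|1+\eta\overline q|^2+|q|^2 .$$
This function is strictly positive, and it equals $1$ at the zeros of $q$. Since $1+\overline\eta q\equiv1$, we have $\rho\equiv\mu^2$. Write $\rho=\mu^2+qq'$ and set
$$H:=\begin{pmatrix}\mu&q\\ q'&-\mu\end{pmatrix}.$$
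The eigenvalues of $H$ are $\pm\sqrt\rho$. The vector $(q,\sqrt\rho-\mu)^T$ is a section of the eigenbundle of $\sqrt\rho$, and it vanishes only at the zero of $q$ with $\omega=1$. At that point the eigenspace is spanned by $(2,q')^T$, so the first coordinate trivializes the bundle nearby. In this trivialization the section is $q$, whose zero is nondegenerate. The Chern number is therefore $\pm1$.

\emph{Step 2: a truncation of $H$ with explicit spectrum.} Let $\mathcal P_n$ be the space of polynomials of degree less than $n_1$ in $\zeta$ and less than $n_2$ in $\omega$. A scalar Toeplitz matrix acts on $\mathcal P_n$ as multiplication followed by truncation. Let $n':=(n_1-1,n_2-1)$, and let $R$ be the truncation onto $\mathcal P_{n'}$. Multiplication by $q$ maps $\mathcal P_{n'}$ injectively into $\mathcal P_n$. The matrix $L:=I-T_n(\overline\omega)T_n(\omega)$ keeps only the terms of degree $n_2-1$ in $\omega$. Define
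$$M:=T_n(\omega)+T_n(\psi)L,\qquad H_n:=\begin{pmatrix}\mu(M)&qR\\ T_n(q')&-T_n(\mu)\end{pmatrix}.$$
Let $v\in\mathcal P_{n'}$, and let $v_*(\zeta)$ be its coefficient of $\omega^{n_2-2}$. This is also the coefficient of $\omega^{n_2-1}$ in $qv$. Hence
$$M(qv)=\omega qv-v_*\omega^{n_2}+\psi v_*\omega^{n_2-1}=q\,(\omega v-v_*\omega^{n_2-1})=q\,T_{n'}(\omega)v .$$
It follows that $\mu(M)(qv)=q\,T_{n'}(\mu)v$. Also, $\ker R$ is invariant under $T_n(\omega)$. So
$$0\oplus\ker R\ \subset\ q\mathcal P_{n'}\oplus\mathcal P_n\ \subset\ \mathcal P_n\oplus\mathcal P_n$$
is a chain of invariant subspaces of $H_n$.

On the first subspace the only eigenvalue is $-\mu(0)=-1$. On the last quotient, $H_n$ acts as a quotient of $\mu(M)$. The matrix $M$ is triangular with diagonal entries in $\{0,\ii\}$, so the only eigenvalue there is $1$. On the middle quotient, identified with $\mathcal P_{n'}\oplus\mathcal P_{n'}$, the matrix $H_n$ acts as
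$$\begin{pmatrix}T_{n'}(\mu)&I\\ T_{n'}(qq')&-T_{n'}(\mu)\end{pmatrix}.$$
Since $T_{n'}(\mu)^2=T_{n'}(\mu^2)$, the square of this matrix is block triangular, with both diagonal blocks equal to $T_{n'}(\rho)$. The latter is Hermitian, with spectrum in the interval $\rho(\TT^2)$, and this interval contains $1$. We conclude that every eigenvalue of $H_n$ lies in $\ER(H)$.

\emph{Step 3: an exactly Toeplitz matrix.} The matrix $T_n(\psi)$ commutes with $T_n(\omega)$ and $L$. Moreover $T_n(\omega)L=0$ and $L^2=L$. By induction,
$$M^t=T_n(\omega^t)+\sum_{i=1}^t\Big[T_n(\psi^i)T_n(\omega^{t-i})-T_n(\psi^i\overline\omega)T_n(\omega^{t-i+1})\Big].$$
Also $qR=T_n(q\overline\zeta\overline\omega)T_n(\zeta\omega)$. Fix $\kappa>\max\sqrt\rho$ and let
$$b:=\begin{pmatrix}1&\omega&\omega^2&\omega^3&0&0\\0&0&0&0&1&\zeta\omega\end{pmatrix}^T.$$
As $\mu$ has degree $3$, these identities provide a $2\times6$ trigonometric polynomial $a$, independent of $n$, such that $H_n+\kappa I=T_n(a)T_n(b)$, up to the ordering of the indices. The products of the symbols inside each square bracket cancel, so $ab=H+\kappa I$. Take
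$$f:=\begin{pmatrix}0&a\\ b&0\end{pmatrix}.$$
Then
$$\det(zI-f)=z^4\det((z^2-\kappa)I-H),\qquad\det(zI-T_n(f))=z^{4\hn}\det((z^2-\kappa)I-H_n).$$
So $\ER(f)$ consists of $0$ and the values of the four real functions $\pm(\kappa\pm\sqrt\rho)^{1/2}$. By Step 2 it contains every eigenvalue of $T_n(f)$. Its rightmost component is the range of $\lambda:=(\kappa+\sqrt\rho)^{1/2}$. The map $v\mapsto(v,bv/\lambda)$ identifies the bundle of Step 1 with the eigenbundle of $\lambda$, which therefore has Chern number $\pm1$. By Proposition \ref{chern} the edge measures are nonzero, so \eqref{law} fails.
\end{proof}

\subsection{Explicit examples}

The two-level experiments of \cite{DGMSS} use symbols $Q\,{\rm diag}(\cdot,\cdot)\,Q^T$, where $Q(x)$ is a plane rotation through the angle $x_1+x_2$.

\begin{Case}
In Case 6 of \cite{DGMSS} the symbols are
$$g=Q\,{\rm diag}\big(1-\tfrac12({\rm e}^{\ii x_1}+{\rm e}^{\ii x_2}),\,1\big)\,Q^T,\qquad h=Q\,{\rm diag}(1,\,10+\cos x_1+\cos x_2)\,Q^T.$$
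Here $g$ is singular at the origin, so the distribution theorem of that paper does not apply. However, ${\rm Re}\,g\ge0$ and $\det{\rm Re}\,g=1-\frac12(\cos x_1+\cos x_2)$. By Theorem \ref{deg}, only $O(n_1+n_2)$ eigenvalues lie outside any given neighborhood of $\{1\}\cup[8,12]$. For $n_1=n_2$ this is the observed order $\sqrt{\hn}$. Case 5 of that paper satisfies \eqref{S} and is covered by Theorem \ref{loc}.
\end{Case}

\begin{Case}
Let $g=I$ and $f=Q\,{\rm diag}(\alpha,\beta)\,Q^T$, with constants $\alpha\ne\beta$. Put $\mathsf S(t):=\left(\begin{smallmatrix}0&{\rm e}^{\ii t}\\ {\rm e}^{-\ii t}&0\end{smallmatrix}\right)$. A constant unitary similarity turns $f$ into $\frac{\alpha+\beta}2I+\frac{\alpha-\beta}2\mathsf S(2x_1+2x_2)$. For $n_1,n_2\ge2$, the matrix $T_n({\rm e}^{2\ii(x_1+x_2)})$ is a partial isometry of rank $(n_1-2)(n_2-2)$. So the only outlier is $(\alpha+\beta)/2$, with multiplicity $4(n_1+n_2)-8$, and the order $\partial n$ is attained. For $n_1=n_2=5,10,\ldots,30$, this multiplicity coincides with the counts $32,72,\ldots,232$ reported in \cite[Case 5]{DGMSS} for nonconstant $\alpha,\beta$.
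\end{Case}

\begin{Case}
Let $k\ge2$, $g=I$ and $f_0=\mathsf S(x_1)\otimes I_2+3I_2\otimes\mathsf S(x_2)$. All the Toeplitz matrices of $f_0$ and of its sections are Hermitian with integer eigenvalues. Zero is an eigenvalue of $T_n(f_0)$ with multiplicity $4\hn/(n_1n_2)$. It is not an eigenvalue of $f_0(x)$, nor of the Toeplitz matrix of any section. Take $\varphi$ equal to $1$ on $D(0,1/4)$ and supported in $D(0,1/2)$. For every smooth $f$ with $\sup_x\|f(x)-f_0(x)\|<1/4$, the left side of \eqref{sharp} equals $4\hn/(n_1n_2)$. So, for comparable $n_j$, the error in Theorem \ref{main} is optimal up to the factor $\hn^\epsilon$.
\end{Case}

Two natural questions are not settled here. Band symbols $f$ form a null set for the measures \eqref{random}, so Theorem \ref{main} does not describe their outliers. For them, Proposition \ref{tilli} gives a sufficient condition for the edge law, and Theorem \ref{counter} shows that some condition is needed. For singular preconditioners we have bounded the number of outliers, but we have not found their distribution.

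\end{document}
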